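# Approximating the Minimax Regret of Latent Bandits with General Rewards is PSPACE-Complete.

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multi-armed bandit problem whose rewards take at most $K$ values and are drawn according to one of $C$ known classes. The asymptotically optimal regret is given by a classical min–max formula, and we ask whether the minimax regret at a given horizon $N$ has such a formula too. First, we show that for every $\varepsilon\in(0,1/2)$, approximating it within a factor $C^{1-\varepsilon}$ is PSPACE-complete, for explicitly listed distributions with $K\le C$ and $N$ written in unary. Hence, unless the polynomial hierarchy equals PSPACE, no polynomial-size formula with a bounded number of alternating minima and maxima, and no polynomial-size policy, reaches this accuracy on all problems. The hard problems have many reward values and regret below $\sqrt N$. Second, we give a formula based on pairwise Hellinger distances that is accurate within a factor $\min\{K,C\}$, up to logarithmic factors and an additive constant. We show unconditionally that pairwise divergences cannot do better in general, up to logarithmic factors. Finally, we give a polynomial-time algorithm whose regret is at most $O(C\log(CN))$ times the optimum, plus one.

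## 1. Introduction

A recommender system often knows how each segment of its clients behaves, but not the segment of the client it is serving. Likewise, a cognitive radio may know the possible patterns of interference, but not the one it currently faces. Maillard & Mannor (2014) called such problems *latent bandits*. When the interaction is very long, the best achievable regret is the value of a small optimization problem built from gaps and Kullback-Leibler divergences (Agrawal et al., 1989). A client, however, stays for a limited time. One would thus like a similar formula, and a simple matching algorithm, at a *given* horizon.

We study in this paper how accurate such a formula can be. More formally, let $\mathcal A$ be a set of $A$ arms, $\mathcal C$ a set of $C\ge2$ classes, and $\mathcal X\subset[0,1]$ a set of $K$ reward values. A *table* is a known family $\{\nu_{a,c}\}_{a\in\mathcal A,c\in\mathcal C}$ of distributions on $\mathcal X$. Its means are $\mu_{a,c}$ and its gaps are $\Delta_{a,c}=\max_{a'}\mu_{a',c}-\mu_{a,c}$. Nature fixes an unknown class $\mathbf c$. At each round $n$, the learner picks an arm $a_n$, possibly at random, and observes a fresh sample $X_n\sim\nu_{a_n,\mathbf c}$. The regret of an algorithm $\mathfrak A$ under class $c$ and the minimax regret are

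$$\mathfrak R^{\mathfrak A}_{N,c}=\mathbb E_c\sum_{n=1}^N\Delta_{a_n,c},\qquad \mathfrak R^\star_N=\min_{\mathfrak A}\max_{c\in\mathcal C}\mathfrak R^{\mathfrak A}_{N,c}.$$

A *problem* is a table with rational entries together with a horizon $N$. Its *size* is the length of the table plus $N$.

The quantity $\mathfrak R^\star_N$ also governs the setting with many users. If $B$ users of arbitrary classes each come $N$ times, in a fixed order, then the minimax regret is exactly $B\,\mathfrak R^\star_N$. Indeed, the learner can treat the users separately, and Nature can draw their classes independently from a least favorable prior.

**Previous work** The asymptotic formula of Agrawal et al. (1989) was extended to general models by Graves & Lai (1997). Maillard & Mannor (2014) gave a simple algorithm with a finite-time bound, at the cost of asymptotic optimality, and Hong et al. (2020) studied optimistic and posterior sampling algorithms. These finite-time bounds are not claimed to be optimal for each table. For unknown tables, worst-case rates are studied in (Pal et al., 2023; Lee et al., 2023; Lu & Zhang, 2026).

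Two lines of work seek a finite-time formula for an arbitrary family of models. The decision-estimation coefficient (Foster et al., 2021; 2023; Chen et al., 2024) gives upper and lower bounds on $\mathfrak R^\star_N$. Under regularity conditions, they match up to logarithmic factors when the regret is at least of order $\sqrt N$. The allocation-estimation coefficient (Wagenmaker & Foster, 2023) controls how fast the asymptotic regime is reached. Neither determines the regret of every table below $\sqrt N$, which is where knowing the table helps most.

On the negative side, Brukhim et al. (2025) showed that no combinatorial dimension characterizes the identification of a good arm, and proved NP-hardness for an implicitly described class. PSPACE-hardness is known for partially observed and multi-model Markov decision processes and for restless bandits (Papadimitriou & Tsitsiklis, 1987; 1999; Steimle et al., 2021). Condon et al. (1997) used proof systems to obtain hardness of approximation for stochastic control. All these control problems have a state that records past decisions, whereas a latent bandit has none.

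**Contribution** In Section 2, we show that latent bandits can simulate a family of one-player games of chance (Proposition 1).

In Section 3, we give our main result: approximating $\mathfrak R^\star_N$ within a factor $C^{1-\varepsilon}$ is PSPACE-complete on tables with $K\le C$ (Theorem 1). Unless the polynomial hierarchy PH equals PSPACE, this rules out accurate variational formulas, including those that are NP-hard to evaluate. It also rules out small near-optimal policies, however long one searches for them (Corollary 1). NP-hardness would give neither conclusion.

In Section 4, we show that the exponent is optimal. A formula involving only gaps and pairwise Hellinger distances is accurate within $\min\{K,C\}$, up to logarithmic factors and an additive constant (Theorem 2). Without any complexity assumption, we show that tables that agree on every $k$ classes, for fixed $k$, can have regrets essentially that far apart (Theorem 3).

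In Section 5, we give a polynomial-time algorithm with regret at most $320\,C\log(2CN)\,\mathfrak R^\star_N+1$ (Theorem 4). The proofs are in the appendices.

**Notations.** We write $H^2(\nu,\nu')=\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2\in[0,2]$ and $H_a(c,c')=H(\nu_{a,c},\nu_{a,c'})$. To avoid computing square roots, we also use

$$\chi_a(c,c')=\sum_x\frac{(\nu_{a,c}(x)-\nu_{a,c'}(x))^2}{\nu_{a,c}(x)+\nu_{a,c'}(x)},\qquad\text{which satisfies } H_a^2\le\chi_a\le 2H_a^2.$$

Throughout, $0/0=0$. A *reference* is a family $\rho=(\rho_a)_{a\in\mathcal A}$ with $\rho_a\in\{\nu_{a,c}\}_{c\in\mathcal C}$, where the class may change from one arm to another. When rewards are drawn from $\rho$, we set $L_c(n)=\prod_{t\le n}\nu_{a_t,c}(X_t)/\rho_{a_t}(X_t)$. Keeping only the histories that are possible under $\rho$, we get

$$\mathfrak R^{\mathfrak A}_{N,c}\ \ge\ \mathbb E_\rho\sum_{n=1}^N\Delta_{a_n,c}\,L_c(n-1).\tag{1}$$

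## 2. From games of chance to latent bandits.

In this section, we isolate the mechanism behind both of our negative results.

**Definition 1** *A* collection game *has a finite set $\mathcal T$ of tokens, a goal $\tau\in\mathcal T$, a finite set of moves, and $q$ outcomes. Each move $m$ has a requirement $\mathrm{Req}(m)\subset\mathcal T$ and, for each outcome $z$, a prize $\mathrm{Prize}(m,z)\subset\mathcal T$.*

*The player starts with no token, and may play $m$ whenever it holds all of $\mathrm{Req}(m)$. A fresh uniform outcome $z$ is then revealed, and the player receives $\mathrm{Prize}(m,z)$. Tokens are never lost, and moves may be repeated.*

*The game is $h$-*easy *if some strategy obtains $\tau$ after at most $h$ moves in expectation. It is $g$-*hard *if no strategy obtains $\tau$ within $g$ moves with probability larger than $1/2$.*

**High level intuition** We turn tokens into classes and moves into arms. Holding a token means having ruled out the corresponding class. An arm is expensive under the classes it requires, so a learner should rule these out before pulling it. We add one class, denoted $0$, and two arms. The gaps are as follows, with $\delta\ll\gamma\ll1$.

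| Arm $a$ | Gap $\Delta_{a,c}$ |
|---|---|
| a move $m$ | $\delta+\gamma\,\mathbb I\{c\in\mathrm{Req}(m)\}$ |
| `stop` | $\delta\,\mathbb I\{c=\tau\}$ |
| `abort` | $\delta\,\mathbb I\{c=0\}$ |

No arm is optimal for both $0$ and $\tau$, so the learner keeps paying until it separates them. The gaps are too small to be detected within the horizon, and the useful information is carried by the low-order digits of the rewards.

**Proposition 1** *Consider a collection game with $C-1$ tokens and $q$ outcomes, and integers $g,u\ge1$. One can build, in time polynomial in $g$, $u$ and the size of the game, a problem with $C$ classes, $K=4(q+2)$ reward values and horizon $N=2^{10}C^3g^4u^2$, such that*

- *if the game is $h$-easy, then $\mathfrak R_N^\star\le uh$;*
- *if the game is $g$-hard, then $\mathfrak R_N^\star\ge ug/192$.*

*Both bounds also hold for the optimal Bayes regret under an explicit prior.*

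Some probabilities in these tables are zero, but this is not essential. Mixing each distribution with the uniform one, with weight $N^{-3}$, gives full support. It multiplies the gaps by $1-N^{-3}$ and moves the law of the history by at most $N^{-2}$ in total variation, so every regret changes by at most $2/N$.

## 3. Hardness of the finite-horizon regret.

We now state the main result.

**Theorem 1** *Fix $\varepsilon\in(0,1/2)$. Given a problem and an integer $r\ge1$, it is PSPACE-complete to distinguish between*

$$\mathfrak R_N^\star\le r\qquad\text{and}\qquad\mathfrak R_N^\star\ge C^{1-\varepsilon}\,r .$$

*Hardness holds under deterministic polynomial-time reductions, on problems of size polynomial in $C$ with $K\le C$ and $r\ge N^{1/2-\varepsilon}$. It also holds for the optimal Bayes regret under a given prior.*

To draw the consequences, we need to say what a formula is.

**Definition 2** *A* variational formula *is a function of the problem $P$ of the form*

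$$F(P)=\max_{y_1}\min_{y_2}\max_{y_3}\cdots f(P,y_1,\dots,y_k),$$

*where $k$ is fixed, the $y_i$ are bit strings of length polynomial in the size of $P$, and $f$ is a rational-valued function computable in polynomial time.*

The variables may encode, to polynomially many bits, allocations, priors, reference models, sequences of $N$ arms, or polynomial-size programs. Thus the definition is meant to cover discretized versions of the usual complexity measures, as well as much more elaborate ones.

**Corollary 1** *Assume that $\mathrm{PH}\ne\mathrm{PSPACE}$. Fix $\varepsilon\in(0,1/2)$ and $k\ge0$, and let $\alpha=C^{1-\varepsilon}\log^k(\mathrm{size})$.*

1. *No variational formula satisfies $F\le\mathfrak R_N^\star\le\alpha\,(F+N^{1/2-\varepsilon})$ on all problems with $K\le C$.*
2. *There is no polynomial $p$ such that every problem with $K\le C$ has a policy, computed by a randomized Boolean circuit with $p(\mathrm{size})$ gates, whose regret under each class is at most $\alpha\,(\mathfrak R_N^\star+N^{1/2-\varepsilon})$.*

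The assumption holds unless the polynomial hierarchy collapses. Under it, the threshold $\sqrt N$ in the theory of the decision-estimation coefficient cannot be lowered to $N^{1/2-\varepsilon}$ by any other variational formula.

**High level intuition** We would like the player to act as the prover in the interactive proof for quantified Boolean formulas, with the outcomes as the verifier's challenges. Since there is no state, the player can try several answers and ask for several challenges. Since tokens are never lost, it could then combine pieces of different attempts. We deal with this in three steps.

a) Each partial transcript gets a random *name* in the plane $\mathbb F_q^2$. After a move with outcome $z$, the new name is $(z,f(z))$, where the cubic $f$ encodes the previous name and the prover's next bit. This is polynomial hashing in the spirit of Carter & Wegman (1979). Although a move has only $q$ outcomes, names stay distinct for nearly $q$ moves. All facts about a transcript are attached to its name, so different attempts cannot be mixed.

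b) One token per name would need $q^2$ classes. We instead represent a name by a few lines through it, as in a Bloom filter (Bloom, 1970). This needs about $q$ tokens per stored bit, and forging a fact still takes nearly $q$ moves.

c) The player can still rewind the verifier, as in (Ben-Sasson et al., 2016). This does not help, because the protocol of Shamir (1992) and Shen (1992) is sound round by round, in the sense of Canetti et al. (2019).

**Lemma 1** *There is a constant $c_0\in\mathbb N$ such that the following holds for all large enough $s$. Given a closed quantified Boolean formula $\Phi$ of size $s$ and a prime $q$ with $s^{c_0}\le q\le2^s$, one can build in time polynomial in $q$ a collection game with $q$ outcomes and $5q\le|\mathcal T|<s^{c_0}q$. The game is $s^{c_0}$-easy if $\Phi$ is true, and $\lfloor q/s^{c_0}\rfloor$-hard if $\Phi$ is false.*

## 4. What divergences determine.

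We now turn to the accuracy that a formula can achieve. We call a sequence $\sigma\in\mathcal A^N$ a *plan*. Given a reference $\rho$, its cost for class $c$ is the regret paid until $c$ is separated from $\rho$:

$$\mathrm{cost}_c(\sigma;\rho)=\sum_{n=1}^N\Delta_{\sigma_n,c}\ \mathbb I\Big\{\sum_{t<n}H^2(\nu_{\sigma_t,c},\rho_{\sigma_t})<1\Big\}.$$

We then define

$$\Gamma_N=\max_\rho\ \min_{\omega\in\mathcal P(\mathcal A^N)}\ \max_{c\in\mathcal C}\ \mathbb E_{\sigma\sim\omega}\big[\mathrm{cost}_c(\sigma;\rho)\big].$$

Maximizing over references outside the class, and pairing this with a halving algorithm, is the idea behind the extended teaching dimension (Hegedüs, 1995). Such references also appear in (Foster et al., 2023).

**Theorem 2** *For every table and every horizon,*

$$\frac{\Gamma_N}{700\,\min\{K,C\}\log(2C)}\ \le\ \mathfrak R_N^\star\ \le\ 200\log(2C)\log(2CN)\,\Gamma_N+1 .$$

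Up to a factor $2$, $\Gamma_N$ is a variational formula. Indeed, replacing $H^2$ with $\chi$ changes it by at most this factor, as one sees by playing each entry of a plan twice. The inner problem is then a linear program, and it has an optimal $\omega$ with at most $C+1$ atoms and weights of polynomial length. Theorem 2 and Corollary 1 thus identify the best exponent of $\min\{K,C\}$ that a formula can achieve, assuming $\mathrm{PH}\ne\mathrm{PSPACE}$.

Like the asymptotic formula, $\Gamma_N$ only compares the classes two at a time. For all quantities of this kind, the loss is unavoidable unconditionally. We say that two tables *agree on every $k$ classes* if they have the same means and, for each arm and each set of $k$ classes, some permutation of $\mathcal X$ maps the $k$ distributions of the first table to those of the second. For $k\ge2$, such tables have the same gaps and the same pairwise $f$-divergences.

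**Theorem 3** *For each $k\ge2$ there is $c_k>0$ such that the following holds for infinitely many $C$. There are two tables $\nu,\nu'$ that agree on every $k$ classes, a horizon $N$ and a number $r\ge1$ with*

$$\mathfrak R_N^\star(\nu)\le r\qquad\text{and}\qquad\mathfrak R_N^\star(\nu')\ge c_k\,\frac{\max\{K,C\}}{\log^{2k}C}\;r .$$

**Illustration** Take $m$ groups of three tokens, where any complete group unlocks the goal. One move picks a uniform group and awards a random subset of it. In the first game the subset is uniform among those of odd size, and in the second among those of even size. Any two tokens behave in the same way in both games. Yet the first game completes a group after four draws on average, while the second must hit some group twice, which takes about $\sqrt m$ draws. A learner can exploit whichever rare event happens to occur, and pairwise divergences do not record this.

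## 5. A polynomial-time algorithm.

We finally show that a factor slightly larger than $C$ is easy to achieve. Let $\mathcal C_0=\mathcal C$, and define the admissible classes by

$$\mathcal C_n=\Big\{c\in\mathcal C_{n-1}:\ \prod_{t\le n}\nu_{a_t,c}(X_t)\ge\frac1{2CN}\max_{c'\in\mathcal C}\prod_{t\le n}\nu_{a_t,c'}(X_t)\Big\}.\tag{2}$$

For a nonempty set $\mathcal S\subset\mathcal C$, we measure the progress made by arm $a$ with

$$I_a(\mathcal S)=\frac1N+\min_{c\in\mathcal S}\sum_{c'\in\mathcal S}\chi_a(c,c').$$

**Algorithm** As in information-directed sampling (Russo & Van Roy, 2018), we minimize a ratio of regret to progress.

> **Algorithm 1** The `Min-Ratio` algorithm.
>
> **Require:** The table and the horizon $N$.
>
> **for** $n=1,\dots,N$ **do**
> 1. Compute $\mathcal C_{n-1}$ by (2). If it is empty, pull any arm and go to the next round.
> 2. Find $x\in\mathbb R_+^{\mathcal A}$ minimizing $\max_{c\in\mathcal C_{n-1}}\sum_ax_a\Delta_{a,c}$ subject to $\sum_ax_aI_a(\mathcal C_{n-1})=1$.
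> 3. Pull arm $a$ with probability proportional to $x_a$.
>
> **end for**

**Regret bound** Each round solves one linear program of polynomial size.

**Theorem 4** *For every table, every horizon and every class, the regret of* `Min-Ratio` *is at most $320\,C\log(2CN)\,\mathfrak R_N^\star+1$.*

## 6. Discussion

We asked whether the asymptotic theory of latent bandits has a finite-horizon counterpart, and found that the answer depends on the number of reward values. For a bounded number of values, as with Bernoulli rewards, gaps and pairwise divergences determine the minimax regret up to logarithmic factors and an additive constant. For general rewards they do not. Unless $\mathrm{PH}=\mathrm{PSPACE}$, no other variational formula does either. The same obstruction holds in any model of interactive decision making that contains these bandits.

Our hard tables are artificial. They use nearly as many reward values as classes and have polynomially small gaps. The results thus concern what a general theory can say, and leave room for accurate formulas in specific families. We do not address the best approximation factor as a function of the number of arms, nor the case of uniformly bounded likelihood ratios.

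## A. Technical details for the simulation of games.

In this section, we prove Proposition 1. Collection games are a randomized relative of scheduling with AND/OR precedence constraints (Goldwasser & Motwani, 1997).

### A.1. Proof of Proposition 1

**Step 1.** We first build the table. Set

$$S=2^{13}C^3g^3u^2,\qquad N=\frac{gS}8,\qquad\delta=\frac uS,\qquad\gamma=4Cg\delta .$$

Then $\gamma^2NC=2^{-12}$, and in particular $\delta+\gamma\le1/8$. The classes are $\mathcal T\cup\{0\}$. The arms and the numbers $\Delta_{a,c}$ are those displayed in Section 2.

A pull of arm $a$ under class $c$ generates three independent variables:

- A uniform sign $\zeta\in\{-1,1\}$.
- A coin $\xi\in\{-1,1\}$ with $\mathbb P(\xi=1)=1/2-2\Delta_{a,c}$.
- A label $Y\in\{1,\dots,q+2\}$. The first $q$ labels are the outcomes, and the last two are called *idle* and *alarm*.

The arms `stop` and `abort` are always idle. A move $m$ is idle with probability $1-1/S$. Otherwise a uniform outcome $z$ is drawn, and the label is alarm if $c\in\mathrm{Prize}(m,z)$ and is $z$ if not. The reward is

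$$X=\frac12+\frac\xi4+\frac{\zeta\,Y}{5(q+2)}\in[0,1].$$

It determines $(\zeta,\xi,Y)$ and ranges over $4(q+2)$ values. Its mean is $1/2-\Delta_{a,c}$. Each class has an arm with $\Delta_{a,c}=0$, so these numbers are indeed the gaps.

**Step 2.** Assume that the game is $h$-easy. The learner follows the corresponding strategy, and executes each move by pulling its arm until the label is not idle. After an alarm, it plays `abort` forever. If it obtains $\tau$ without an alarm, it plays `stop` forever.

An alarm implies $\mathbf c\ne0$, and obtaining $\tau$ without an alarm implies $\mathbf c\ne\tau$. So the final arm is optimal. Before that, $\mathbf c$ is not among the tokens held. Hence it belongs to the requirement of no legal move, and each round costs $\delta$. The underlying outcomes $z$ are uniform and independent of the waiting times, which have mean $S$. The regret under every class is thus at most $\delta Sh=uh$.

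**Step 3.** Now assume that the game is $g$-hard. Fix any algorithm, write $R_c$ for its regret under $c$, and take class $0$ as the reference. There is no alarm under $\mathbb P_0$. Call a round *active* if its label is not idle, and let $U_n$ be the union of the sets $\mathrm{Prize}(a_t,Y_t)$ over the active rounds $t\le n$. For $c\in\mathcal T$ we have

$$L_c(n)=\mathbb I\{c\notin U_n\}\,\Lambda_c(n),$$

where $\Lambda_c$ is the likelihood ratio of the coins.

Under $\mathbb P_0$, $\Lambda_c$ is a martingale with mean one. Since $|\Delta_{a,c}-\Delta_{a,0}|\le\gamma$, each of its factors has conditional variance at most $(2\gamma)^2/(3/16)\le22\gamma^2$. Thus

$$\mathrm{Var}\,\Lambda_c(N)\le(1+22\gamma^2)^N-1\le44\gamma^2N.$$

Let $G_n$ be the event that $\Lambda_c(t)\ge1/2$ for all $c\in\mathcal T$ and all $t\le n$. Kolmogorov's maximal inequality gives

$$\mathbb P_0(\overline{G}_N)\le176\,\gamma^2NC\le1/16 .$$

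**Step 4.** Consider the prior that puts mass $1/3$ on $0$, mass $1/3$ on $\tau$, and spreads the last third uniformly over $\mathcal T$. We show that the Bayes regret is at least $\delta N/24=ug/192$. This is immediate if $\sum_{c\in\mathcal T}R_c>C\delta N$, so we assume the contrary.

Call round $n$ *illegal* if $a_n$ is a move and $\mathrm{Req}(a_n)\not\subset U_{n-1}$. By (1),

$$C\delta N\ \ge\ \sum_{c\in\mathcal T}R_c\ \ge\ \frac\gamma2\,\mathbb E_0\sum_{n\le N}\mathbb I\{G_{n-1}\text{ and }n\text{ is illegal}\}.$$

Given the past and $a_n$, an illegal round is active with probability $1/S$. So the probability that $G_N$ holds and some illegal round is active is at most $2C\delta N/(\gamma S)=1/16$.

The expected number of active rounds is at most $N/S=g/8$. Hence there are more than $g$ of them with probability at most $1/8$.

**Step 5.** A player of the game can simulate the algorithm under $\mathbb P_0$. It generates the signs, the coins and the idle rounds by itself, and makes a move at each active round. It gives up at the first illegal active round, or after $g$ moves. Since the game is $g$-hard, the probability that $\tau\in U_N$, with at most $g$ active rounds and none of them illegal, is at most $1/2$. We deduce that

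$$\mathbb P_0(G_N\cap\{\tau\notin U_N\})\ge1-\tfrac1{16}-\tfrac1{16}-\tfrac18-\tfrac12=\tfrac14 .$$

On this event, $L_\tau(n)\ge1/2$ for all $n\le N$. Every arm satisfies $\Delta_{a,0}+\Delta_{a,\tau}\ge\delta$, so (1) gives $R_0+R_\tau\ge\delta N/8$. The Bayes regret, and hence the maximal regret, is at least $\delta N/24$. $\square$

## B. Technical details for the hardness result.

In this section, we prove Lemma 1, then Theorem 1 and Corollary 1.

### B.1. Proof of Lemma 1

**Step 1.** We recall the protocol of Shen (1992). As usual, $\Phi=\mathsf Q_1x_1\cdots\mathsf Q_vx_v\,\varphi$, where $\varphi$ is in conjunctive normal form. Let $\widehat\varphi$ be the standard arithmetization of $\varphi$ over $\mathbb F_q$, whose degree is at most $s$. Given a polynomial $\Psi$ and a variable $x_j$, write $\Psi|_0$ and $\Psi|_1$ for its restrictions to $x_j=0$ and $x_j=1$, and define

$$\forall_j\Psi=\Psi|_0\,\Psi|_1,\qquad\exists_j\Psi=1-(1-\Psi|_0)(1-\Psi|_1),\qquad\mathrm{Lin}_j\Psi=(1-x_j)\Psi|_0+x_j\Psi|_1 .$$

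Starting from $\widehat\varphi$, for $j=v,\dots,1$, apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_v$ and then the operator of the quantifier $\mathsf Q_j$. With $J=v(v+1)$, this gives polynomials $\Psi_J=\widehat\varphi$ and $\Psi_{i-1}=O_i\Psi_i$, all of degree at most $s$ in each variable. The constant $\Psi_0$ is the truth value of $\Phi$.

The verifier maintains a point $x\in\mathbb F_q^v$ and a value $y$, initially $x=0$ and $y=1$. In round $i$, let $x_j$ be the variable on which $O_i$ acts. The prover sends a univariate polynomial $\psi$ of degree at most $s$. The verifier checks that $O_i\psi$, evaluated at the current $x_j$, equals $y$. It then draws a uniform $z\in\mathbb F_q$ and sets $x_j=z$ and $y=\psi(z)$. At the end, it accepts if all checks passed and $y=\widehat\varphi(x)$.

If $\Phi$ is true, the prover that sends the true restrictions of the $\Psi_i$ is always accepted. Call a transcript of $i$ rounds *doomed* if a check has failed or $y\ne\Psi_i(x)$. If $\Phi$ is false, the empty transcript is doomed. A complete doomed transcript is rejected. Finally, from a doomed transcript, either some check fails or $\psi$ differs from the true restriction of $\Psi_i$. So at most $s$ values of $z$ lead to a transcript that is not doomed.

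Let $\ell=\lceil\log_2q\rceil\le s$. We encode each message with $(s+1)\ell$ bits, reading coefficients modulo $q$. We then cut the protocol into $T=J(s+1)\ell$ *steps*. In each step, the prover sends one bit $\beta$ and receives a uniform $z$. The verifier uses $z$ only after the last bit of a message. A partial transcript is doomed if its completed rounds form a doomed transcript. We have shown that

$$\text{a step from a doomed transcript leads to a non-doomed one with probability at most } s/q.\tag{3}$$

A transcript of $i$ steps is a string of $i(\ell+1)$ bits. Acceptance is computed by a circuit $V$ of NAND gates, of size polynomial in $s$.

**Step 2.** We now define the tokens. For each level $i\in\{1,\dots,T\}$, we introduce the following Boolean *registers*:

- one register $\mathrm{live}_i$;
- registers $\mathrm{par}_{i,j}$ for $j\le2\ell$, which store a point of $\mathbb F_q^2$;
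- registers $\mathrm{tr}_{i,j}$ for $j\le i(\ell+1)$, which store a transcript.

Level $T$ also has one register for each gate of $V$. The inputs of $V$ are the registers $\mathrm{tr}_{T,j}$.

Let $t=3\ell+3$, and let $\mathcal L$ be the set of the $tq$ lines of $\mathbb F_q^2$ with slope in $\{0,\dots,t-1\}$. The tokens are the goal $\tau$ and all triples $(w,b,L)$, where $w$ is a register, $b\in\{0,1\}$ and $L\in\mathcal L$.

A *fact* is a triple $[P,w,b]$ with $P\in\mathbb F_q^2$. It is represented by the $t$ tokens $(w,b,L)$ with $P\in L$. To require or to award a fact means to require or to award these $t$ tokens.

**Step 3.** The outcomes are the elements of $\mathbb F_q$, and there are four kinds of moves. Only the first kind uses its outcome.

- $\mathrm{Extend}(i,P,\beta)$, for $P=(P_1,P_2)$ and $\beta\in\{0,1\}$. For $i=1$, only $P=(0,0)$ is allowed and nothing is required. For $i\ge2$, the move requires $[P,\mathrm{live}_{i-1},1]$. Its *curve* is
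$$f(z)=z^3+(2i+\beta)z^2+P_1z+P_2 .$$
On outcome $z$, it *samples* the point $Q=(z,f(z))$. It awards $[Q,\mathrm{live}_i,1]$, the facts stating that the registers $\mathrm{par}_{i,\cdot}$ of $Q$ spell $P$, and the facts stating that the last $\ell+1$ registers $\mathrm{tr}_{i,\cdot}$ of $Q$ spell $(\beta,z)$.
- $\mathrm{Copy}(i,P,Q,j,b)$, for $i\ge2$ and $j\le(i-1)(\ell+1)$. It requires the facts stating that the registers $\mathrm{par}_{i,\cdot}$ of $Q$ spell $P$, and the fact $[P,\mathrm{tr}_{i-1,j},b]$. It awards $[Q,\mathrm{tr}_{i,j},b]$.
- $\mathrm{Gate}(Q,w,b',b'')$, for a gate $w$ with inputs $w',w''$. It requires $[Q,w',b']$ and $[Q,w'',b'']$, and awards $[Q,w,1-b'b'']$.
- $\mathrm{Finish}(Q)$. It requires $[Q,w_{\rm out},1]$, where $w_{\rm out}$ is the output gate, and awards $\tau$.

The numbers $T$ and $t$ and the number of registers are bounded by fixed polynomials in $s$. For $c_0$ large enough, we therefore have $5q\le|\mathcal T|<s^{c_0}q$ and $s^{c_0}\ge\max\{2T+2,\,8(t+s)\}$, and the game is built in time polynomial in $q$. Since $q\ge2T+2$, distinct Extend moves have distinct curves.

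If $\Phi$ is true, the player follows the honest prover. At each step it extends the current point and copies the transcript to the new point. It then evaluates $V$ and finishes. This always succeeds, within $T+T^2(\ell+1)+|V|+1$ moves, which is at most $s^{c_0}$ for $c_0$ large enough.

**Step 4.** Assume from now on that $\Phi$ is false. Fix a strategy that makes at most $g=\lfloor q/s^{c_0}\rfloor$ moves, and note that $g\le q/(8(t+s))$. Let $f_k$ and $Q_k$ be the curve and the sampled point of its $k$-th Extend move. Given the past, $Q_k$ lies on a fixed line with probability at most $3/q$. It lies on the graph of a fixed monic cubic $f\ne f_k$ with probability at most $2/q$. We consider three events.

*Forgery:* for some point $P$, each of the $t$ lines of $\mathcal L$ through $P$ contains a sampled point other than $P$. These lines meet only at $P$, so the $t$ samples have distinct indices. A union bound over $P$ and over the indices gives a probability at most $q^2(3g/q)^t\le q^22^{-t}\le1/8$.

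*Crowding:* for some monic cubic $f$, there are $t$ indices $k$ such that $f_k\ne f$ and $Q_k$ lies on the graph of $f$. In the same way, this has probability at most $q^3(2g/q)^t\le q^32^{-t}\le1/8$.

*Collision:* $Q_k=Q_j$ for some $j<k$ with $f_j\ne f_k$. If crowding has not occurred before the $k$-th sample, then fewer than $t$ such points $Q_j$ lie on the graph of $f_k$, however $f_k$ was chosen. So the probability of a collision without crowding is at most $gt/q$.

**Step 5.** We prove the following invariant, valid as long as there has been no forgery and no collision. Each sampled point $Q$ has a well-defined level, parent and transcript. Moreover, each awarded fact $[Q,w,b]$ is *correct*: $Q$ is a sampled point, $w$ is a register of its level, and $b$ is the value of $w$ determined by its parent and its transcript (with value $1$ for $\mathrm{live}$).

First note that a fact $[P,w,b]$ whose tokens are all held has itself been awarded. Indeed, each token $(w,b,L)$ with $P\in L$ comes from an awarded fact $[Q,w,b]$, where $Q\in L$ is a sampled point. If none of these points were $P$, there would be a forgery. Thus every fact required by a legal move is correct.

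We now check each kind of move. A legal $\mathrm{Extend}(i,P,\beta)$ with $i\ge2$ starts from a sampled point $P$ of level $i-1$. If the point $Q$ is new, we give it level $i$, parent $P$, and the transcript of $P$ followed by $(\beta,z)$. For $i=1$, we do the same starting from the empty transcript. If $Q$ was sampled before, then the curve was the same, since there is no collision. The move and the outcome $z$ were then the same too, and so these data are unchanged. In both cases the awarded facts are correct.

For a legal Copy, $Q$ has level $i$ and parent $P$, so its transcript extends that of $P$ and the copied bit is correct. For a legal Gate, both inputs are correct, hence so is the output. This proves the invariant.

**Step 6.** Suppose that the player obtains $\tau$ with no forgery and no collision. By Step 5, some sampled point of level $T$ has an accepted transcript. So some Extend move, made while the invariant held, led from a doomed transcript to a non-doomed one. By (3), this has probability at most $gs/q$. The player thus succeeds with probability at most

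$$\frac18+\frac18+\frac{g(t+s)}q\le\frac38 .\qquad\square$$

### B.2. Proof of Theorem 1

**Step 1.** We reduce from the truth of quantified Boolean formulas, padded so that their size $s$ is large. Let $k=\lceil4c_0/\varepsilon\rceil$ and find a prime $q\in[s^k,2s^k]$ by exhaustive search. Apply Lemma 1, and then Proposition 1 with $g=\lfloor q/s^{c_0}\rfloor$ and $u=C^{\lceil2/\varepsilon\rceil}$. Set $r=us^{c_0}$.

For fixed $\varepsilon$, this takes time polynomial in $s$, and the problem has size polynomial in $C$. We have $K=4(q+2)\le C\le s^{c_0}q$. If $\Phi$ is true, then $\mathfrak R_N^\star\le r$. If $\Phi$ is false, then

$$\frac{\mathfrak R_N^\star}r\ge\frac{g}{192\,s^{c_0}}\ge\frac{C}{384\,s^{3c_0}}\ge C^{1-\varepsilon},$$

because $C^\varepsilon\ge s^{4c_0}$. The same bounds hold for the Bayes regret. Finally, $N\le C^8u^2$, and so $N^{1/2-\varepsilon}\le C^4u^{1-2\varepsilon}\le u\le r$.

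**Step 2.** It remains to show membership in PSPACE. For weights $p\in\mathbb R_+^{\mathcal C}$, the optimal Bayes regret satisfies $W_0=0$ and

$$W_n(p)=\min_a\Big\{\sum_cp_c\Delta_{a,c}+\sum_{x\in\mathcal X}W_{n-1}\big((p_c\nu_{a,c}(x))_{c}\big)\Big\}.$$

For rational $p$, all the numbers in this recursion have a common denominator of polynomial length. A depth-first evaluation thus uses polynomial space. By the minimax theorem, $\mathfrak R_N^\star$ is the maximum of $W_N$ over priors, and $W_N$ is $N$-Lipschitz for the $\ell_1$ norm. Enumerating the priors with denominator $4CN$ gives a value in $[\mathfrak R_N^\star-1/4,\mathfrak R_N^\star]$. This separates the two cases, since $r\ge1$ and $C^{1-\varepsilon}\ge\sqrt2$. $\square$

### B.3. Proof of Corollary 1

Use the hard problems of Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. They satisfy $r\ge N^{1/2-\varepsilon}$. Their size is polynomial in $C$, so after padding they also satisfy $C^{1-\varepsilon/2}\ge4\alpha$. It is therefore PSPACE-hard to distinguish $\mathfrak R_N^\star\le r$ from $\mathfrak R_N^\star\ge4\alpha r$.

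A formula as in the first claim has $F\le r$ in the first case and $F\ge3r$ in the second. Comparing a variational formula with a threshold lies in a fixed level of PH, so we would get $\mathrm{PSPACE}=\mathrm{PH}$.

If the circuits of the second claim exist, then in the first case some circuit of polynomial size has maximal regret at most $2\alpha r$. In the second case, every circuit has maximal regret at least $4\alpha r$. Given a circuit, polynomially many simulations estimate its regret under each class to within $1/2$, with high probability. This is a Merlin–Arthur protocol, so $\mathrm{PSPACE}\subset\mathrm{MA}\subset\mathrm{PH}$. $\square$

## C. Technical details for the formula and the algorithm.

In this section, we prove Theorems 2, 3 and 4. We start with a standard property of the admissible classes.

**Lemma 2** *Let $\kappa=3\log(2CN)$. Let $\Omega_n$ be the event that for all $n'\le n$, we have $\mathbf c\in\mathcal C_{n'}$ and $\sum_{t\le n'}H^2_{a_t}(\mathbf c,c)<\kappa$ for every $c\in\mathcal C_{n'}$. For any algorithm, $\mathbb P_{\mathbf c}(\Omega_N)\ge1-1/N$.*

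*Proof.* Let $Z_c(n)$ be the likelihood ratio of $c$ against $\mathbf c$. Since $\sum_x\sqrt{\nu(x)\nu'(x)}=1-H^2(\nu,\nu')/2$, both $Z_c(n)$ and

$$\sqrt{Z_c(n)}\,\exp\Big(\frac12\sum_{t\le n}H^2_{a_t}(\mathbf c,c)\Big)$$

are nonnegative supermartingales that start at one. By Ville's inequality, these $2C$ processes all stay below $2CN$ with probability at least $1-1/N$. In that case $\mathbf c$ remains admissible. An admissible $c$ has $Z_c(n)\ge1/(2CN)$, which gives the bound on the sum. $\square$

In particular, the rounds at which $\Omega_{n-1}$ fails contribute at most $1$ to the regret.

### C.1. Proof of Theorem 2

**Step 1.** We begin with the lower bound. Let $D=\min\{K,C\}$. Fix a reference $\rho$, and run a minimax algorithm on rewards drawn from $\rho$. Define

$$y_{c,n}=\sqrt{\frac{\nu_{a_n,c}(X_n)}{\rho_{a_n}(X_n)}}-1,\qquad h_{c,n}=H^2(\nu_{a_n,c},\rho_{a_n}),\qquad V_c(n)=\sum_{t\le n}(h_{c,t}+y_{c,t}^2).$$

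Let $\mathbb E_n$ denote expectation given the past and $a_n$. We have $\mathbb E_ny_{c,n}=-h_{c,n}/2$ and $\mathbb E_ny_{c,n}^2\le h_{c,n}$.

We measure how lucky the observation is by $w_n=\max_cy_{c,n}^2/h_{c,n}$. Bounding the maximum by the sum gives $\mathbb E_nw_n\le C$. Also $w_n\le1/\rho_{a_n}(X_n)$, which gives $\mathbb E_nw_n\le K$.

Let $\theta=\log(2C)>1$. We build a random plan $\sigma$ by repeating each $a_n$ exactly $m_n=\lceil8\theta(1+w_n)\rceil$ times and keeping the first $N$ entries. Then $\mathbb E_nm_n\le17\theta D$ and $\sum_{t\le n}m_th_{c,t}\ge8\theta V_c(n)$. Consequently,

$$\mathrm{cost}_c(\sigma;\rho)\le\sum_{n\le N}m_n\Delta_{a_n,c}\,\mathbb I\{8\theta V_c(n-1)<1\}.\tag{4}$$

**Step 2.** We use a self-normalized bound in the style of Delyon (2009). For all real $x$, we have $e^{x-x^2}\le1+x+x^2$. Hence

$$\mathbb E_n\exp(-\theta y_{c,n}-\theta^2y_{c,n}^2)\le1+\frac{\theta h_{c,n}}2+\theta^2h_{c,n}\le\exp(2\theta^2h_{c,n}),$$

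and $\exp\big(-\theta\sum_{t\le n}y_{c,t}-2\theta^2V_c(n)\big)$ is a supermartingale. Let $G_n$ be the event that

$$\sum_{t\le n'}y_{c,t}\ge-1-2\theta V_c(n')\qquad\text{for all }c\text{ and all }n'\le n .$$

By Ville's inequality, $\mathbb P_\rho(G_N)\ge1-Ce^{-\theta}=1/2$.

If $G_n$ holds and $8\theta V_c(n)<1$, then $|y_{c,t}|<1/2$ for all $t\le n$. Since $\log(1+y)\ge y-y^2$ in this range, we get $\frac12\log L_c(n)\ge-1-\frac14-\frac18$, and so $L_c(n)\ge e^{-3}$.

Let $\omega$ be the law of $\sigma$ given $G_N$. By (4), the inclusion $G_N\subset G_{n-1}$, and (1), every class $c$ satisfies

$$\mathbb E_{\sigma\sim\omega}\,\mathrm{cost}_c(\sigma;\rho)\le2\cdot17\theta D\cdot e^3\;\mathbb E_\rho\sum_n\Delta_{a_n,c}L_c(n-1)\le700\,\theta D\,\mathfrak R_N^\star .$$

This proves the lower bound.

**Step 3.** For the upper bound, we use an algorithm that works in phases. Let $\mathcal S$ be the set of admissible classes at the start of a phase. If it is empty, the algorithm plays arbitrarily. For $c\in\mathcal S$, let $r_a(c)$ be the smallest $r$ such that $H_a(c,c')\le r$ for more than half of the classes $c'\in\mathcal S$. Let $c_a$ minimize $r_a$ over $\mathcal S$, and set $\rho_a=\nu_{a,c_a}$.

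The algorithm draws a plan $\sigma$ from a distribution $\omega$ that is optimal for $\rho$, and plays each entry $m=\lceil16\kappa\rceil$ times. The phase ends as soon as fewer than $3|\mathcal S|/4$ classes are admissible. At most $1+\log C/\log(4/3)\le4\log(2C)$ phases start with a nonempty set.

**Step 4.** Consider a round $n$ of this phase at which $\Omega_{n-1}$ holds, so that $\mathbf c\in\mathcal S$. Two strict majorities of $\mathcal S$ intersect, so for every arm $a$,

$$H(\nu_{a,\mathbf c},\rho_a)\le r_a(\mathbf c)+r_a(c_a)\le2r_a(\mathbf c).$$

At least $|\mathcal S|/2$ classes $c\in\mathcal S$ satisfy $H_a(\mathbf c,c)\ge r_a(\mathbf c)$, and at least $|\mathcal S|/4$ of them are in $\mathcal C_{n-1}$. Therefore

$$H^2(\nu_{a,\mathbf c},\rho_a)\le\frac{16}{|\mathcal S|}\sum_{c\in\mathcal C_{n-1}}H_a^2(\mathbf c,c).$$

Summing over the earlier rounds of the phase gives a total smaller than $16\kappa\le m$. So if round $n$ plays the $j$-th entry of $\sigma$, then $\sum_{i<j}H^2(\nu_{\sigma_i,\mathbf c},\rho_{\sigma_i})<1$.

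The rounds of the phase at which $\Omega_{n-1}$ holds thus cost at most $m\,\mathrm{cost}_{\mathbf c}(\sigma;\rho)$ in total. Given the history before the phase, this has expectation at most $m\Gamma_N$. Since $m\le49\log(2CN)$, summing over the phases and using Lemma 2 concludes the proof. $\square$

### C.2. Proof of Theorem 3

**Step 1.** Let $j\ge2$, $m=2^j$ and $E=\{1,\dots,kj\}$. For $J\subset E$ with $|J|\le k$, define the integer

$$\alpha_J=\sum_{J\subset J'\subset E,\ |J'|\le k}(-1)^{|J'\setminus J|}.$$

Exchanging the order of summation shows that $\sum_{J\supset I}\alpha_J=1$ whenever $|I|\le k$. Counting the pairs $(J,J')$ gives $\sum_J|\alpha_J|\le(2kj+1)^k$.

We form two lists of subsets of $E$. The first contains $E$ once, and each $J$ with $\alpha_J<0$ repeated $-\alpha_J$ times. The second contains each $J$ with $\alpha_J>0$, repeated $\alpha_J$ times. Each $I$ with $|I|\le k$ is then contained in equally many members of the two lists. Taking $I=\emptyset$, the lists have the same length $b\le(2kj+1)^k$. By inclusion–exclusion, for each $I$ with $|I|\le k$, some bijection between the two lists preserves the intersection with $I$.

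**Step 2.** Each list defines a game whose tokens are $\tau$ and the elements of $\{1,\dots,m\}\times E$. The outcomes are the $q=mb$ pairs $(i,e)$ with $i\le m$ and $e\le b$. One move, the *draw*, has no requirement and awards $\{i\}\times J_e$, where $J_e$ is the $e$-th member of the list. For each $i$, another move requires $\{i\}\times E$ and awards $\tau$.

The first game is $(b+1)$-easy, since each draw completes a group with probability at least $1/b$. In the second game, a draw awards at most $k$ tokens, so completing a group takes at least $j$ draws with the same $i$. With $g=m/4$ moves, this happens with probability at most $m(g/m)^j=2^{-j}$. The second game is thus $g$-hard.

**Step 3.** Apply the construction of Appendix A to both games, with this $g$ and $u=1$. The two tables have the same horizon, gaps and coins. They differ only in the labels of the draw. Given $k$ classes, apply in each group $i$ the bijection of Step 1, with $I$ the set of those classes that lie in this group. This permutes the labels, hence the reward values, and maps the $k$ distributions of one table to those of the other.

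The minimax regrets are respectively at most $r=b+1$ and at least $m/768$. We have $C=mkj+2$, $K=4(mb+2)$, $b=O_k(j^k)$ and $j\le\log_2C$, which gives the claim. $\square$

### C.3. Proof of Theorem 4

**Step 1.** We show that for every nonempty $\mathcal S\subset\mathcal C$, the linear program of Algorithm 1 has value at most $32\,\mathfrak R_N^\star$. Let $\rho_a=\nu_{a,c_a}$, where $c_a$ attains the minimum in $I_a(\mathcal S)$. Run a minimax algorithm on rewards drawn from $\rho$, and set $M_c(n)=\sqrt{L_c(n)}$ and $h_{c,n}=H^2(\nu_{a_n,c},\rho_{a_n})$.

Let $\mathcal E$ be the event that $M_c(n)\notin[1/2,2]$ for some $c\in\mathcal S$ and some $n\le N$. Let $T$ be the first such $n$, with $T=N$ outside $\mathcal E$. Let $x_a$ be the expected number of pulls of $a$ up to time $T$. For $n\le T$ we have $L_c(n-1)\ge1/4$, so (1) gives

$$\sum_ax_a\Delta_{a,c}\le4\,\mathfrak R_N^\star\qquad\text{for all }c\in\mathcal S .$$

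On the other hand, $\mathbb E_nM_c(n)=M_c(n-1)(1-h_{c,n}/2)$ and $\mathbb E_\rho M_c(T)^2\le1$. Hence

$$\mathbb E_\rho(1-M_c(T))^2\le2\big(1-\mathbb E_\rho M_c(T)\big)=\mathbb E_\rho\sum_{n\le T}M_c(n-1)h_{c,n}\le2\,\mathbb E_\rho\sum_{n\le T}h_{c,n}.$$

On $\mathcal E$, we have $\sum_{c\in\mathcal S}(1-M_c(T))^2\ge1/4$. Since $\chi_a\ge H_a^2$, we obtain

$$\sum_ax_aI_a(\mathcal S)\ge\frac{\mathbb E_\rho T}N+\frac{\mathbb P_\rho(\mathcal E)}8\ge\frac18 .$$

Rescaling $x$ gives a feasible point with value at most $32\,\mathfrak R_N^\star$.

**Step 2.** We now run `Min-Ratio` under class $\mathbf c$. On $\Omega_{n-1}$ the true class is admissible. By Step 1, the expected regret of round $n$ given the past is then at most $32\,\mathfrak R_N^\star$ times the expectation of $I_{a_n}(\mathcal C_{n-1})$ given the past. Moreover, on $\Omega_{n-1}$,

$$I_{a_n}(\mathcal C_{n-1})\le\frac1N+2\sum_{c\in\mathcal C_{n-1}}H^2_{a_n}(\mathbf c,c).$$

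Fix $c\ne\mathbf c$, and consider the rounds at which $\Omega_{n-1}$ holds and $c\in\mathcal C_{n-1}$. By the definition of $\Omega_{n-1}$, applied at the last of these rounds, the sum of $H^2_{a_n}(\mathbf c,c)$ over them is at most $\kappa+2$. Thus

$$\sum_{n\le N}\mathbb I\{\Omega_{n-1}\}\,I_{a_n}(\mathcal C_{n-1})\le1+2(C-1)(\kappa+2)\le10\,C\log(2CN).$$

Together with Lemma 2, this bounds the regret by $320\,C\log(2CN)\,\mathfrak R_N^\star+1$. $\square$
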